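\documentclass[prd,aps,amsmath,amssymb,onecolumn,nofootinbib]{revtex4}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ec}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\eql}[1]{\label{eq:#1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xd}{x^{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Smallest Possible Covariance Estimator Error, With and Without Adjoint Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimating the covariance of $N_b$ bands from $N_s$ simulations inflates the variance of cosmological parameters by about $1+N_b/N_s$. We determine when this cost can be avoided. If the simulator can only be run forward, no choice of initial conditions and no method of inference improves the leading term in the worst case. If its adjoint can also be run, the number of bands drops out. With $N_a$ adjoint runs and $N_p$ parameters, an explicit scheme achieves $1+\nu N_p/N_a$ to leading order, and we prove that the constant is optimal when there are many more bands than runs. Here $\nu$ measures the nonlinearity of the simulator, and is bounded independently of $N_b$ for broad classes of non-Gaussian statistics. When the covariance depends on cosmology, recovering the information it carries can take of order $N_b^2$ forward runs, while the cost with adjoint runs is again independent of $N_b$.
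\end{abstract}

\maketitle

\section{Introduction}

Galaxy and weak lensing surveys now produce data vectors with hundreds or thousands of entries, whose covariance $C$ often has to come from simulations. The $N_p$ parameters $p$ are fit to the data $\xd$ in $N_b$ bands by minimizing
\be
\chi^2(p)=\big(\xd-x(p)\big)^TC^{-1}\big(\xd-x(p)\big).\eql{chisq}
\ee
Dodelson and Schneider~\cite{DS} showed that using the sample covariance of $N_s$ simulations in \ec{chisq} multiplies the parameter covariance by $1+\epsilon$, where
\be
\epsilon\simeq\frac{N_b-N_p}{N_s}\qquad(N_s\gg N_b).\eql{DS}
\ee
They called $\epsilon$ covariance estimator error and concluded that future surveys would need some $10^4$ simulations per cosmological model. They pointed to the need for cheaper schemes, and left open the size of the error when $C$ depends on $p$. \ec{DS} describes one estimator. A survey needs to know how many simulations the best possible analysis requires.

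Previous work has either accounted for the noise in $C$~\cite{Hartlap,Taylor,SH,Percival} or reduced it. The reductions use shrinkage and model covariances~\cite{Pope,FE,Farina}, resampled initial conditions~\cite{resample}, or control variates~\cite{CARPool,HW}; Ref.~\cite{HW} reports gains of between two and ten. Ref.~\cite{Homer} found numerically that neural compression and simulation-based inference do not escape \ec{DS}. For independent samples, the same loss is classical in array processing~\cite{RMB}, and minimax bounds are known there~\cite{Cheng} and in regression~\cite{Mourtada}. Refs.~\cite{Morrison,Kodwani} studied the estimation and the effect of a cosmology-dependent covariance. The minimax bounds do not settle the question for simulations, because a simulator is more than a source of independent samples. Its initial conditions can be chosen, and modern codes can be differentiated with respect to them~\cite{FlowPM,pmwd}. Such derivatives have been used to train neural likelihoods~\cite{Brehmer,Zeghal} and to approximate field-level scores~\cite{MUSE}. To our knowledge, their effect on covariance estimator error has not been determined.

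Here we find the smallest error that any scheme can guarantee. There are three results.
\begin{enumerate}
\item Without the adjoint (the transposed Jacobian) of the simulator, \ec{DS} is optimal to leading order. This holds even with adaptively chosen initial conditions, a model covariance of any fixed accuracy, and an arbitrary estimator (Theorem~\ref{th:forward}).
\item With $N_a$ adjoint runs and such a model covariance, \ec{DS} is replaced by
\be
\epsilon\simeq\frac{\nu N_p}{N_a},\eql{law}
\ee
where $\nu$ vanishes for a linear simulator. The upper bound is uniform in $N_b$ and does not assume Gaussian data. A lower bound with the same constant holds when the bands far outnumber the runs (Theorem~\ref{th:main}).
\item When $C$ depends on cosmology, the corresponding laws are $N_b^2/N_s$ without the adjoint and $1/N_s$ with it (Theorem~\ref{th:cosmo}).
\end{enumerate}

Several ingredients are borrowed. The scheme rests on the Gaussian covariance identity~\cite{HPA}, whose integrand is also central to the normal approximation bounds of Ref.~\cite{Chatterjee}, and on averaged stochastic approximation~\cite{PJ}. Measuring correlations through responses goes back at least to Ref.~\cite{Parisi}. Gaps between access with and without gradients or transposes are known in optimization~\cite{Duchi} and linear algebra~\cite{Halikias}, and random rotations are a standard way to neutralize adaptive queries (see, e.g., Ref.~\cite{Chewi}).

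We begin with an example, then prove the general results and bound $\nu$ for non-Gaussian fields. We end by tabulating the number of runs that surveys would need.

\section{Simple Example}\label{sec:toy}

A simulator is a map $f$ from white noise initial conditions $g\sim N(0,I_D)$ to a data vector, from which we subtract the mean. Its Jacobian $J(g)$ is an $N_b\times D$ matrix. Draw $t$ uniformly from $[0,1]$, let $\tilde g$ be an independent copy of $g$, and set
\be
g'=tg+\sqrt{1-t^2}\,\tilde g,\qquad \Gamma=J(g)J(g')^T .
\ee
Expand $f$ in Hermite polynomials, and let $C_k$ be the covariance of the part of order $k$. Differentiation lowers the order by one, and terms of order $k-1$ in $g$ and $g'$ have correlation $t^{k-1}$. This gives the covariance identity~\cite{HPA}:
\be
\bar\Gamma(t)\equiv\av{\Gamma\,|\,t}=\sum_{k\ge1}kt^{k-1}C_k,\qquad \av{\Gamma}=\sum_{k\ge1}C_k=C.\eql{identity}
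\ee
So $\Gamma$, like $ff^T$, is an unbiased estimate of $C$. We never form it, since a product $\Gamma v$ takes only one application of $J^T$ and one of $J$. We define the {\it nonlinearity} $\nu(f)$ as the smallest number such that
\be
\av{\big|C^{-1/2}(\Gamma-C)v\big|^2}\le\nu(f)\;v^TCv\qquad\text{for all }v.\eql{nu}
\ee
It is unchanged by any invertible linear mixing of the bands.

Consider the band powers of a Gaussian field with $M$ real modes per band,
\be
f_b(g)=\frac{1}{\sqrt{2M}}\sum_{k\in b}(g_k^2-1).
\ee
Then $C=I$, and $\Gamma$ is diagonal with $\Gamma_{bb}=(2/M)\sum_{k\in b}g_kg_k'$. Given $t$, each entry has mean $2t$ and variance $4(1+t^2)/M$, so
\be
\nu(f)=\frac13+\frac{16}{3M}.
\ee
If we put $ff^T$ in place of $\Gamma$ in \ec{nu}, Gaussian data give $N_b+1$ instead. The vector $f(f\cdot v)$ spreads noise over every band, and this is the origin of \ec{DS}.

Ref.~\cite{DS} observed that the error is only of order $1/N_s$ when $C$ is known to be diagonal, and that the factor $N_b$ appears once this knowledge is lost. If the bands above are mixed by an unknown window, $C$ becomes a full unknown matrix, but $\nu$ does not change. We now show that $\nu$ controls the parameter errors.

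\section{Minimal Covariance Error in the General Case}

From now on a simulator is any locally Lipschitz $f:\R^D\to\R^{N_b}$ with $\av f=0$, $\av{\|J\|^2}<\infty$ and invertible covariance $C$. At a kink, $J$ is a fixed one-sided derivative, as in automatic differentiation. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. As in Ref.~\cite{DS}, the mean is known and linearized in the parameters:
\be
\xd=Ap+f(g_0),\qquad F=A^TC^{-1}A,\qquad m\equiv N_b-N_p\ge1.
\ee
Here $A$ is known and has full rank, and $g_0$ is the unobserved initial condition of the survey. A fit with the true $C$ has covariance $F^{-1}$. We are also given a rough model covariance $C_0$ and a number $\kappa>1$ with
\be
C_0\preceq C\preceq\kappa C_0.\eql{model}
\ee

The simulator is accessible through three kinds of {\it run}, for any chosen $g,u,v$:
\be
\text{forward: } f(g),\qquad \text{tangent: } J(g)u,\qquad \text{adjoint: } J(g)^Tv .
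\ee
A {\it scheme} chooses each run in the light of the earlier ones, possibly at random, and then reports any function $\hat p$ of the runs and the data. Unless we say otherwise, the runs are chosen without looking at the data. This covers every estimator of $C$ built from the runs and $C_0$, every compression, and every network trained on the runs. The {\it error} of a scheme on $f$ is the smallest $\epsilon$ such that
\be
\av{(\hat p-p)(\hat p-p)^T}\preceq(1+\epsilon)F^{-1}\qquad\text{for all }p,
\ee
where the average is over the runs and the data.

Linear changes of the data and parameters preserve $\epsilon$ and $\nu$. We therefore take $C_0=I$ and $A=(I,0)^T$, and split the data as $(y,z)\in\R^{N_p}\times\R^m$. In the lower bounds we use covariances with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$; multiplying $f$, $\xd$ and $p$ by $\kappa^{1/4}$ restores \ec{model}. Averages that also run over an ensemble of simulators are written $\E$.

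The lower bounds use three tools. The first is a family of covariances. For an $N_p\times m$ matrix $\beta$ and independent white noise vectors $\eta,z$, the vector $(\eta+\beta z,z)$ has
\be
C_\beta=\begin{pmatrix}I+\beta\beta^T&\beta\\ \beta^T&I\end{pmatrix},\qquad F^{-1}=I.\eql{Cbeta}
\ee
Each singular value $\rho$ of $\beta$ gives two eigenvalues $\lambda^{\pm1}$ of $C_\beta$, with $\lambda+\lambda^{-1}=2+\rho^2$. The other eigenvalues equal one.

The second tool shows that designed initial conditions can be made useless.

\begin{lemma}\label{lem:haar}
Let $U$ be the first $k$ rows of a uniformly random $D\times D$ orthogonal matrix. Let $q_1,\dots,q_N$ be orthonormal, with each $q_i$ a function of $Uq_1,\dots,Uq_{i-1}$ and of variables independent of $U$. Conditionally on those variables, the law of $\sqrt D\,(Uq_1,\dots,Uq_N)$ does not depend on how the $q_i$ are chosen. As $D\to\infty$ it converges in total variation to that of $N$ independent $N(0,I_k)$ vectors.
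\end{lemma}

To see this, call the full matrix $O$. Given $Oq_1,\dots,Oq_{i-1}$, the vector $Oq_i$ is uniform on the unit sphere of their orthogonal complement. The $Uq_i$ therefore have the law of a $k\times N$ corner of $O$, for which the convergence is proved in Ref.~\cite{DEL}. Requiring orthonormal queries to a linear map loses nothing, since each query can be orthogonalized against the earlier ones.

The third tool lets us discard rare events. Suppose that, given the observations, $\theta$ is Gaussian with covariance $\Sigma$. Then every estimator $\hat\theta$ and every $\Lambda>0$ satisfy
\be
\E\big[\min(|\hat\theta-\theta|^2,\Lambda)\,\big|\,\text{observations}\big]\ge\tr\Sigma-3(\tr\Sigma)^2/\Lambda.\eql{trunc}
\ee
Indeed, the left side is minimized by the posterior mean~\cite{Anderson}, and $\min(x,\Lambda)\ge x-x^2/\Lambda$.

\subsection{Forward runs}

Suppose that a scheme makes $N_s$ forward or tangent runs, and allow these to depend on the data. Take the linear simulator $f(g)=C_\beta^{1/2}Ug$, with $U$ as in Lemma~\ref{lem:haar} and $k=N_b$. Let only the first row of $\beta$ be nonzero, and regard it as a vector in $\R^m$ with
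\be
|\beta|\le\rho\equiv\kappa^{1/4}-\kappa^{-1/4}.
\ee
By \ec{Cbeta}, the spectrum of $C_\beta$ is in the allowed range.

Give $\beta$ the prior density proportional to $(1-u)^\alpha$, where $u=|\beta|^2/\rho^2$ and $\alpha>1$. Then $u$ has a ${\rm Beta}(m/2,\alpha+1)$ law, and the Fisher matrix of the prior is $N_0I$ with
\be
N_0=\frac{4\alpha^2}{m\rho^2}\,\E\frac{u}{(1-u)^2}=\frac{\alpha(m+2\alpha)}{(\alpha-1)\rho^2}.
\ee
The choice $\alpha=1+\sqrt{1+m/2}$ gives
\be
N_0=\left(\frac{\sqrt{m+2}+\sqrt2}{\kappa^{1/4}-\kappa^{-1/4}}\right)^2.\eql{N0}
\ee
Give $p_1$ a smooth prior on a bounded interval, with Fisher information $\delta$, and set the other parameters to zero. We may clip $\hat p_1$ to this interval, so the squared error is bounded.

Given $(p,\beta)$, the data are $N(Ap,C_\beta)$ and independent of $U$. Every run returns one product $C_\beta^{1/2}Uq$. By Lemma~\ref{lem:haar}, we may replace the runs by $N_s$ independent draws from $N(0,C_\beta)$, changing the average squared error by an amount that vanishes as $D\to\infty$. Each draw has Fisher matrix $I$ for $\beta$.

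Now condition on the part $z$ of the data, whose law involves neither $p$ nor $\beta$. The remaining informative entry is $y_1\sim N(p_1+\beta\cdot z,1)$. The van Trees inequality~\cite{GL} bounds the average squared error matrix of any estimator from below by the inverse of the sum of the mean Fisher matrix and the Fisher matrix of the prior. Applied to $(p_1,\beta)$, it gives
\be
\E\big[(\hat p_1-p_1)^2\,\big|\,z\big]\ge
\left[\begin{pmatrix}1+\delta&z^T\\ z&zz^T+(N_s+N_0)I\end{pmatrix}^{-1}\right]_{11}
=\left[\delta+\frac{N_s+N_0}{N_s+N_0+|z|^2}\right]^{-1}.
\ee
As the prior on $p_1$ widens, $\delta\to0$ and the right side increases to $1+|z|^2/(N_s+N_0)$. Since $\av{|z|^2}=m$ and $F^{-1}=I$, we have proved the following.

\begin{theorem}\label{th:forward}
Consider any scheme with $N_s$ forward or tangent runs, which may depend on the data. The supremum of its error over $D$ and over linear simulators obeying \ec{model} satisfies
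\be
\epsilon\ge\frac{N_b-N_p}{N_s+N_0},
\ee
with $N_0$ given by \ec{N0}.
\end{theorem}

These simulators produce Gaussian data, so the sample covariance attains \ec{DS} on them and is optimal to leading order. The model covariance enters the bound as a fixed credit of $N_0$ simulations.

\subsection{Adjoint runs}\label{sec:upper}

Now let $f$ obey \ec{model} and $\nu(f)\le\nu$, where $\nu$ is known, and put
\be
L=\kappa(1+\nu).
\ee
We estimate the optimal weights directly. For $c\in\R^{N_p}$, the best unbiased linear estimate of $c\cdot p$ is $w_*\cdot\xd$, where $w_*=C^{-1}AF^{-1}c$. Its variance is $\sigma^2=c^TF^{-1}c$.

Let $P$ project onto the last $m$ coordinates, let $\Gamma_k$ be independent copies of $\Gamma$, and choose a step $0<h\le1/L$. Define
\be
w_0=(c,0),\qquad w_{k+1}=w_k-hP\Gamma_kw_k,\qquad \bar w=\frac1n\sum_{k=0}^{n-1}w_k.\eql{scheme}
\ee
We run this for the $N_p$ basis vectors $c$, with the same $\Gamma_k$ for each. By linearity $\bar w=Wc$ for every $c$, where $W^TA=I$. The estimate is $\hat p=W^T\xd$. The cost is at most $N_a=nN_p$ adjoint runs and as many tangent runs.

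Write $e_k=w_k-w_*$ and $\bar e=\bar w-w_*$. These lie in the range of $P$, on which $H=PCP$ satisfies $I\preceq H\preceq\kappa I$. Since $PCw_*=0$,
\be
w_k^TCw_k=\sigma^2+e_k^THe_k,\qquad \av{[c\cdot(\hat p-p)]^2}=\sigma^2+\av{\bar e^TH\bar e}.\eql{pyth}
\ee
Also $|e_0|=|Pw_*|\le\sigma$, because $C\succeq I$. The recursion reads
\be
e_{k+1}=(I-hH)e_k-h\xi_k,\qquad \xi_k=P(\Gamma_k-C)w_k,\eql{rec}
\ee
and $\xi_k$ has mean zero given the past. For any vector $u$,
\be
(Pu)^TH^{-1}(Pu)=\max_{e=Pe}\,(2u\cdot e-e^TCe)\le u^TC^{-1}u .
\ee
With $d_k=\av{e_k^THe_k}$, Eqs.~(\ref{eq:nu}) and (\ref{eq:pyth}) therefore give
\be
\av{\xi_k^TH^{-1}\xi_k}\le\nu(\sigma^2+d_k),\qquad \av{|\xi_k|^2}\le\kappa\nu(\sigma^2+d_k).\eql{noise}
\ee

We first bound the $d_k$. Squaring \ec{rec} and using $hL\le1$,
\be
\av{|e_{k+1}|^2}\le\av{|e_k|^2}-(2h-h^2\kappa)d_k+h^2\kappa\nu(\sigma^2+d_k)
\le\av{|e_k|^2}-hd_k+h^2\kappa\nu\sigma^2 .
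\ee
Summing over $k$ gives
\be
\sum_{k=0}^{n-1}d_k\le\sigma^2\left(\frac1h+nh\kappa\nu\right).\eql{sumd}
\ee
Next we solve \ec{rec}. With $G_l=I-(I-hH)^l$, which commutes with $H$ and lies between $0$ and $I$,
\be
n\bar e=(hH)^{-1}G_ne_0-\sum_{j=0}^{n-2}H^{-1}G_{n-1-j}\,\xi_j .
\ee
All cross terms average to zero, so $n^2\av{\bar e^TH\bar e}\le\sigma^2/h^2+\sum_j\av{\xi_j^TH^{-1}\xi_j}$. We insert Eqs.~(\ref{eq:noise}) and (\ref{eq:sumd}). Since $c$ was arbitrary,
\be
\epsilon\le\frac{\nu}{n}\left(1+h\kappa\nu+\frac1{hn}\right)+\frac1{(hn)^2}.
\ee
The better of the choices $h=1/L$ and $h=n^{-1/3}/L$ then yields
\be
\epsilon\le\min\left\{\frac{2\nu}{n}+\frac{2L^2}{n^2},\ \ \frac{\nu}{n}+\frac{3L^2}{n^{4/3}}\right\}.\eql{upper}
\ee
Neither $N_b$ nor $D$ appears, and the quality of the model covariance affects only the higher order terms.

\subsection{Optimality}\label{sec:lower}

We now show that no scheme improves on the term $\nu/n$. The idea is to add fine ripples to a linear simulator. They leave its covariance almost unchanged, but put noise into every adjoint run.

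Fix $\nu>0$, $n$ and $N_p$. Consider schemes with at most $nN_p$ adjoint runs and $N_s$ runs in total, where $N_s/m\to0$ as $m\to\infty$. Choose
\be
1<\lambda<\sqrt\kappa,\qquad \rho^2=\lambda+\lambda^{-1}-2,\qquad 0<\nu'<\nu/\lambda^2,\qquad \tau^2=\nu'/m .
\ee
Cut the real line into $K$ half-open intervals $I_j$ of equal Gaussian probability. For $b\le m$ and $j\le K$, draw independent vectors $\beta_b\sim N(0,\rho^2I/m)$ and $\zeta_{bj}\sim N(0,I)$ in $\R^{N_p}$. The $\beta_b$ are the columns of $\beta$. Put $S_b(u)=\beta_b+\tau\zeta_{bj}$ for $u\in I_j$. With $g=(\eta,z)$, define
\be
f(g)=\big(\eta+\psi(z),\,z\big),\qquad \psi(z)=\sum_{b=1}^m\int_0^{z_b}S_b(u)\,du-\text{its mean over }z .\eql{hard}
\ee
Then $\psi(z)$ is linear in $(\beta,\zeta)$, and
\be
J=\begin{pmatrix}I&S\\0&I\end{pmatrix},
\ee
where $S$ has columns $S_b(z_b)$. We let $m\to\infty$, taking $K$ sufficiently large for each $m$.

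\medskip\noindent{\it Step 1: the simulator is admissible with probability tending to one.}
For $u\sim N(0,1)$, let $[0,u]$ denote the segment between $0$ and $u$. Then
\be
\E|\psi(z)-\beta z|^2\le\nu'N_p\,\E\sum_j\big|I_j\cap[0,u]\big|^2\longrightarrow0\qquad(K\to\infty),\eql{small}
\ee
because the sum is at most $u^2$ and tends to zero for each $u$. Hence $\|C-C_\beta\|\to0$ in probability. Also $\beta\beta^T\to\rho^2I$ as $m\to\infty$. By \ec{Cbeta}, with probability tending to one, the spectrum of $C$ lies in $[\lambda^{-1}-o(1),\lambda+o(1)]$ and $F^{-1}=I+o(1)$.

It remains to bound $\nu(f)$. Since $\av\Gamma=C$, we have $\av{|(\Gamma-C)v|^2}\le\av{|(\Gamma-C_\beta)v|^2}$. Write $v=(c,v_z)$ and $Z=S-\beta$, and let primes denote evaluation at $g'$. Then
\be
(\Gamma-C_\beta)v=\Big((SS'^T-\beta\beta^T)c+Zv_z,\ \ Z'^Tc\Big).
\ee
As $K\to\infty$, the law of large numbers for the $\zeta_{bj}$ gives
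\be
\av{Z'Z'^T}\to\nu'I,\qquad \av{Z^TZ}\to(N_p\nu'/m)I .
\ee
The probability that $z_b$ and $z_b'$ share an interval for some $b$ also tends to zero. When no pair does, $\beta$, $Z$ and $Z'$ are independent Gaussian matrices over the ensemble. In all cases their moments are bounded uniformly in $K$. Therefore
\be
\E\|SS'^T-\beta\beta^T\|_F^2\to N_p^2(2\rho^2\tau^2+m\tau^4)=O(1/m).
\ee
By Markov's inequality, with probability tending to one, $\av{|(\Gamma-C)v|^2}\le(\nu'+o(1))|v|^2$ for all $v$. Together with the bound on the spectrum, this gives $\nu(f)\le\lambda^2\nu'+o(1)<\nu$. Let $\cal G$ be the event on which all of these bounds hold.

\medskip\noindent{\it Step 2: the runs leave $\beta$ uncertain.}
Every run reveals linear functionals of the Gaussian vector $(\beta,\zeta)$. Let $\cal R$ be the record of all runs, including the scheme's random choices. By induction on the runs, the posterior given $\cal R$ is Gaussian, with the covariance it would have if the functionals actually used had been fixed in advance. We may therefore condition on them in any order.

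Take the adjoint runs first. A run with $v=(c,v_z)$ reveals only the numbers $c\cdot S_b(z_b)$. Let $\Pi_{bj}$ project onto the span of the vectors $c$ used in those runs with $z_b\in I_j$. The adjoint runs reveal exactly the vectors $\Pi_{bj}(\beta_b+\tau\zeta_{bj})$, and $\sum_j\tr\Pi_{bj}\le nN_p$ for each $b$. The posterior precision of $\beta_b$ is
\be
\frac{m}{\rho^2}I+\frac{m}{\nu'}\sum_j\Pi_{bj},
\ee
whose trace is at most $mN_p/\epsilon_0$, where
\be
\epsilon_0\equiv\left(\frac1{\rho^2}+\frac n{\nu'}\right)^{-1}.
\ee
A positive $N_p\times N_p$ matrix $X$ obeys $\tr X^{-1}\ge N_p^2/\tr X$. Summing over $b$, the posterior covariance of $\beta$ has trace at least $N_p\epsilon_0$.

The forward and tangent runs reveal at most $N_pN_s$ further functionals. They lower this covariance by a matrix of rank at most $N_pN_s$, whose norm is at most the prior variance $\rho^2/m$. Hence
\be
\E\big\|\beta-\E[\beta|{\cal R}]\big\|_F^2\ge N_p\epsilon_0-N_p\rho^2N_s/m=N_p\epsilon_0-o(1).\eql{betapost}
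\ee

\medskip\noindent{\it Step 3: this uncertainty reaches the parameters.}
Give $p$ the prior $N(0,TI)$. The data are $z$ and $y=p+\eta+\psi(z)$, where $p,\eta,z$ are independent of the simulator and of $\cal R$. Given $({\cal R},z)$, the noise $\eta+\psi(z)$ is Gaussian with covariance $V=I+{\rm Cov}(\psi(z)\,|\,{\cal R},z)$. So the posterior of $p$ is Gaussian with covariance
\be
\Sigma=(T^{-1}I+V^{-1})^{-1},\qquad V-V^2/T\preceq\Sigma\preceq TI .
\ee
Equations (\ref{eq:small}) and (\ref{eq:betapost}) give $\E\tr V\ge N_p(1+\epsilon_0)-o(1)$. Bounding the posterior covariance of $\psi(z)$ by its prior covariance,
\be
V\preceq\Big[1+\frac{\rho^2+\nu'}{m}\sum_b(1+|z_b|)^2\Big]I,
\ee
so $\E\tr V^2\le c_1$ for a constant $c_1$ independent of $m$ and $K$.

Suppose the scheme has error at most $\epsilon$ on every admissible simulator. By Step 1 and \ec{trunc},
\begin{align}
N_p(1+\epsilon)(1+o(1))&\ge\E\big[|\hat p-p|^2\,1_{\cal G}\big]
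\ge\E\min(|\hat p-p|^2,\Lambda)-\Lambda\Pr({\cal G}^c)\nonumber\\
&\ge N_p(1+\epsilon_0)-\frac{c_1}{T}-\frac{3N_p^2T^2}{\Lambda}-o(1).
\end{align}
Letting $m$, $\Lambda$ and $T$ tend to infinity in this order gives $\liminf\epsilon\ge\epsilon_0$. Finally we let $\nu'$ increase to $\nu/\lambda^2$. Together with Sec.~\ref{sec:upper}, this proves our main result.

\begin{theorem}\label{th:main}
Fix $N_p$, $\kappa>1$ and $\nu>0$. Consider schemes with at most $N_a=nN_p$ adjoint runs and $N_s\ge2N_a$ runs in total, chosen without looking at the data. Let $\epsilon_*$ be the infimum over these schemes of the worst error among simulators that obey \ec{model} and $\nu(f)\le\nu$.

(a) For every $N_b$, the scheme of \ec{scheme} satisfies \ec{upper} on all such simulators.

(b) If $N_b\to\infty$ with $n$ fixed and $N_s/N_b\to0$, then for every $1<\lambda<\sqrt\kappa$,
\be
\liminf\epsilon_*\ge\left[\frac{\lambda}{(\lambda-1)^2}+\frac{\lambda^2n}{\nu}\right]^{-1}.
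\ee
In particular, taking $\lambda=1+n^{-1/3}$, both $\liminf\epsilon_*$ and $\limsup\epsilon_*$ equal
\be
\frac{\nu N_p}{N_a}\left[1+O(n^{-1/3})\right]\qquad(n\to\infty),
\ee
where the implied constant depends only on $\kappa$ and $\nu$.
\end{theorem}

The simulators in Theorem~\ref{th:forward} have $\nu(f)=0$. The adjoint is thus responsible for the difference between the two laws: on the same simulators, a small fixed error costs of order $N_b$ runs without it and of order $N_p$ runs with it.

\subsection{Non-Gaussian fields}\label{sec:nu}

Theorem~\ref{th:main} removes the dependence on $N_b$ whenever $\nu$ stays bounded. We give three sufficient conditions. Write $\hat J=C^{-1/2}J$ and $\hat\Gamma=C^{-1/2}\Gamma C^{-1/2}$.

\medskip\noindent{\it Bounded response.}
Since $\langle\hat\Gamma\rangle=I$, we have $\langle|(\hat\Gamma-I)v|^2\rangle=\langle|\hat\Gamma v|^2\rangle-|v|^2$. The Cauchy--Schwarz inequality then gives
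\be
\nu(f)\le\big\langle\|\hat J\|^4\big\rangle-1.\eql{op}
\ee
Only the largest singular value of the response enters, however many bands there are.

\medskip\noindent{\it Power spectra.}
Let the observed field be $\delta=\Phi(g)$, where $\Phi$ has Lipschitz constant $\ell$. The map $\Phi$ may include nonlinear evolution, projection, noise and a mask. Let $\Pi_b$ be mutually orthogonal projections onto bands of $M_b$ modes, with the field normalized so that $\av{|\Pi_b\delta|^2}\le M_b$. Let $f_b$ be $|\Pi_b\delta|^2/\sqrt{2M_b}$ minus its mean. Assume that $C\succeq c_0I$ and that $M\equiv\min_bM_b\ge2+\ln N_b$.

Put $Y_b=|\Pi_b\delta|/\sqrt{M_b}$. Then $J^Tv=(D\Phi)^T\sum_bv_b\sqrt{2/M_b}\,\Pi_b\delta$, and orthogonality of the bands gives $\|J\|^2\le2\ell^2\max_bY_b^2$. Each $Y_b$ has mean at most one and Lipschitz constant at most $\ell/\sqrt M$. By Gaussian concentration, $Y^*=\max_b(Y_b-1)_+$ obeys
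\be
\Pr\left(MY^{*2}/2\ell^2>\ln N_b+x\right)\le e^{-x}\qquad(x\ge0).
\ee
Thus $\langle Y^{*4}\rangle^{1/2}\le2\ell^2(\ln N_b+\sqrt2)/M\le2\ell^2$, and \ec{op} yields
\be
\nu(f)\le4c_0^{-2}\ell^4(1+\sqrt2\,\ell)^4 .
\ee

\medskip\noindent{\it Local statistics.}
A uniform bound on the response is not needed if the response is local. Divide the initial conditions into $N_c$ cells, and let $\hat J_i$ be the block of columns of $\hat J$ belonging to cell $i$. Assume the following.
\begin{itemize}
\item $\hat J_i$ depends only on the cells in a neighborhood of $i$, and each neighborhood meets at most $\Delta$ neighborhoods, counting itself.
\item $\av{JJ^T}\preceq\bar kC$. By \ec{identity}, this holds if $f$ is a polynomial of degree $\bar k$.
\item $\langle\|\hat J_i\|_F^2\rangle$ is the same for all cells, and hence at most $\bar kN_b/N_c$.
\item $\langle|\hat J_i^Tv|^4\rangle\le K_4\langle|\hat J_i^Tv|^2\rangle^2$ for all $i$ and $v$.
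\end{itemize}
By Minkowski's inequality, the last assumption implies $\langle\|\hat J_i\|_F^4\rangle\le K_4\langle\|\hat J_i\|_F^2\rangle^2$.

Given $t$, two terms of $\hat\Gamma v=\sum_i\hat J_i(g)\hat J_i(g')^Tv$ are independent unless their neighborhoods meet. The conditional variance of the sum is therefore at most
\be
\Delta\sum_i\big\langle\|\hat J_i\|_F^4\big\rangle^{1/2}\big\langle|\hat J_i^Tv|^4\big\rangle^{1/2}\le\Delta K_4\,\frac{\bar kN_b}{N_c}\,\bar k|v|^2 .
\ee
By \ec{identity}, the conditional mean of $\hat\Gamma$ lies between $0$ and $\bar kI$ and averages to $I$ over $t$. Its square thus averages to at most $\bar kI$. Adding the two contributions,
\be
\nu(f)\le\bar k-1+\Delta K_4\bar k^2\,\frac{N_b}{N_c}.
\ee
With the other constants fixed, $\nu$ stays bounded as long as the number of bands grows no faster than the number of cells. The scheme does not need to know the cells or the neighborhoods.

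\subsection{Cosmology-dependent covariance}

Now let the simulator $f(g;p)$ depend on a single parameter, with the mean subtracted at each $p$. A dot denotes $\partial/\partial p$ at the fiducial value $p=0$, and we assume that $J$ is differentiable there in mean square. Put $a=\dot x$, $\Psi=C^{-1}$ and $Q=\Psi\dot C\Psi$. For the residual $r=f(g_0;0)$, the Gaussian likelihood has score and Fisher information
\be
s(r)=a^T\Psi r+\tfrac12\left(r^TQr-\tr QC\right),\qquad
F=a^T\Psi a+F_{\rm cov},\qquad F_{\rm cov}=\tfrac12\|C^{-1/2}\dot CC^{-1/2}\|_F^2 .
\ee
The linearized best fit is $s/F$. If the score is replaced by an estimate $\hat s$, the fit moves by a mean square amount $\av{(\hat s-s)^2}/F$ in units of $1/F$. This is the analog of $\epsilon$. In this subsection, runs may depend on $r$, may be made at any $p$, and also return the derivative of their output with respect to $p$. Pairs of simulations with matched seeds are therefore allowed.

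\medskip\noindent{\it Without the adjoint.}
Fix $\omega,F_c>0$ and consider
\be
f(g;p)=\big[(I+pB)U_1+p\,\omega U_2\big]g .\eql{ens}
\ee
Here $U_1$ and $U_2$ are the two halves of the matrix in Lemma~\ref{lem:haar} with $k=2N_b$. The number $\omega$ is the rate at which a simulation with a fixed seed decorrelates as the cosmology changes. The matrix $B$ is symmetric, and its $d=N_b(N_b+1)/2$ coordinates in a Frobenius-orthonormal basis are independent $N(0,F_c/2d)$. Then
\be
C=I,\qquad \dot C=2B,\qquad \E F_{\rm cov}=F_c,\qquad s=a\cdot r+\tr B(rr^T-I).
\ee

A forward or tangent run at any $p$ reveals one pair $(U_1q,\,BU_1q+\omega U_2q)$. The residual $r$ is $N(0,I)$ and independent of $(B,U_1,U_2)$. By Lemma~\ref{lem:haar}, as $D\to\infty$ the runs become $N_s$ independent pairs $(x_i,\,Bx_i+\omega\xi_i)$, with $x_i,\xi_i$ white noise.

In this limit the posterior of $B$ is Gaussian. Its precision is the quadratic form
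\be
B\mapsto\frac{2d}{F_c}\|B\|_F^2+\frac1{\omega^2}\sum_i|Bx_i|^2,
\ee
whose trace has mean $d\,(2d/F_c+N_s/\omega^2)$. As a vector in the space of symmetric matrices, $rr^T-I$ has covariance twice the identity. The posterior variance of $s$, averaged over $r$, is therefore twice the trace of the posterior covariance of $B$. By $\tr X^{-1}\ge d^2/\tr X$ and Jensen's inequality, its mean is at least $2d/(2d/F_c+N_s/\omega^2)$.

To return to finite $D$, we apply \ec{trunc}. The truncated loss is bounded, so it passes to the total variation limit. The posterior variance is at most $(F_c/2d)\|rr^T-I\|_F^2$, which has a finite second moment, so we can then let $\Lambda\to\infty$. The result is
\be
\liminf_{D\to\infty}\E(\hat s-s)^2\ge\left[\frac1{F_c}+\frac{N_s}{\omega^2N_b(N_b+1)}\right]^{-1}.\eql{square}
\ee

\medskip\noindent{\it With the adjoint.}
Suppose that \ec{model} and $\nu(f)\le\nu$ hold at $p=0$. Suppose also that
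\be
{\rm Var}(r^TXr)\le K_2\|C^{1/2}XC^{1/2}\|_F^2\ \ \text{for all }X,\qquad
\av{\|C^{-1/2}\dot\Gamma C^{-1/2}\|_F^2}\le\mu F.\eql{hyp}
\ee
Every simulator in \ec{ens} satisfies these conditions with $\nu=0$ and $K_2=\mu=2$. The example of Sec.~\ref{sec:toy}, with arbitrary $p$-dependent band amplitudes, satisfies them with $K_2=2+12/M$ and $\mu=2(1+\nu)$.

We first estimate $\Psi$ without bias by a randomly truncated Neumann series, as in Refs.~\cite{Forsythe,LiSSA}. Put $h=1/L$ and $q=\sqrt{1-h}$. Let $R$ be an independent random integer with $\Pr(R\ge k)=q^k$, so that $\av R\le2L$. Define
\be
\hat\Psi=h\sum_{k=0}^{R}q^{-k}(I-h\Gamma_k)\cdots(I-h\Gamma_1).
\ee
By \ec{nu},
\be
\av{|(I-h\Gamma)v|^2}\le|v|^2-h(2-hL)\,v^TCv\le q^2|v|^2 .
\ee
Applied to $v$, the $k$th term of the sum (set to zero when $k>R$) thus has root mean square at most $q^{k/2}|v|$. Since $h/(1-\sqrt q)\le4$,
\be
\big\langle\hat\Psi\big\rangle=h\sum_{k\ge0}(I-hC)^k=\Psi,\qquad \big\langle|\hat\Psi v|^2\big\rangle\le16|v|^2 .
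\ee
The same bound holds for $\hat\Psi^T$, because exchanging $g$ and $g'$ shows that $\Gamma^T$ has the same law as $\Gamma$.

Let $\hat Q=\hat\Psi_1^T\dot\Gamma\hat\Psi_2$, with three independent factors. Differentiating \ec{identity} gives $\langle\dot\Gamma\rangle=\dot C$, so $\langle\hat Q\rangle=Q$. Applying the bound on $\hat\Psi^T$ to columns and then to rows,
\be
\big\langle\|\hat Q\|_F^2\big\rangle\le256\big\langle\|\dot\Gamma\|_F^2\big\rangle\le256\kappa^2\mu F .
\ee
Take one independent forward run $\tilde r$ and set
\be
\hat s_1=a^T\hat\Psi_1r+\tfrac12\big(r^T\hat Qr-\tilde r^T\hat Q\tilde r\big).
\ee
Given $r$, this has mean $s(r)$. Because the same $\hat Q$ is used in both quadratic forms, the potentially large term $\tr\hat QC$ cancels. By \ec{hyp} and $|a|^2\le\kappa F$,
\be
\av{\hat s_1^2}\le2\kappa\big\langle|\hat\Psi_1^Ta|^2\big\rangle+K_2\kappa^2\big\langle\|\hat Q\|_F^2\big\rangle\le(32\kappa^2+256K_2\mu\kappa^4)F .
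\ee
Let $\hat s$ be the average of $n$ copies of $\hat s_1$ that are independent given $r$. Then
\be
\frac{\av{(\hat s-s)^2}}{F}\le\frac{32\kappa^2+256K_2\mu\kappa^4}{n}.\eql{scoreup}
\ee
Applying $\hat\Psi_1$ and $\hat\Psi_2$ to $r$ and $\tilde r$ takes at most $16L$ runs on average. The two products with $\dot\Gamma$ take three runs each, and $\tilde r$ takes one. We have shown the following.

\begin{theorem}\label{th:cosmo}
On the ensemble of \ec{ens}, every estimate of the score from $N_s$ forward or tangent runs obeys \ec{square}. With adjoint runs, \ec{scoreup} is achieved using on average at most $(16L+7)n$ runs, for every $N_b$ and every simulator that obeys \ec{model}, $\nu(f)\le\nu$ and \ec{hyp}. This includes every member of that ensemble.
\end{theorem}

Dropping the covariance term from the score altogether gives a mean square error $F_c$. By \ec{square}, forward runs do little better until $N_s$ is of order $\omega^2N_b^2/F_c$. Beyond that point the relative error is at least of order $\omega^2N_b^2/(FN_s)$, which exceeds \ec{DS} when $\omega^2N_b\gg F$. Ref.~\cite{DS} expected this contribution to be subdominant, given an accurate model of the cosmology dependence. Theorem~\ref{th:cosmo} shows that it can dominate when the dependence has to be learned from forward runs.

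\subsection{Survey requirements}

Table~\ref{tab:runs} evaluates Theorem~\ref{th:forward} and the first bound in \ec{upper}. The value $\nu=1$ is illustrative. In comparing the columns, note that a tangent or adjoint run typically costs a few forward runs.

\begin{table}[ht]
\caption{\label{tab:runs}Number of runs needed to guarantee $\epsilon\le5\%$ for $N_p=6$, $\kappa=2$ and $\nu\le1$. The last column counts adjoint and tangent runs together, with $n=53$.}
\begin{tabular}{lcc}
\hline\hline
$N_b$ & Necessary without adjoint & Sufficient with adjoint\\
\hline
$10^2$ & $840$ & $636$\\
$10^3$ & $1.09\times10^4$ & $636$\\
$10^4$ & $1.15\times10^5$ & $636$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}

We determined the smallest covariance estimator error that a simulation campaign can guarantee. With forward runs alone, the law $(N_b-N_p)/N_s$ of Ref.~\cite{DS} cannot be improved at leading order, and a cosmology-dependent covariance can raise the cost to order $N_b^2$. With adjoint runs, the law becomes $\nu N_p/N_a$, with a constant that is optimal for long data vectors. As long as $\nu$ and $\kappa$ stay bounded, adding bands then requires no additional simulations.

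The lower bounds are worst-case statements. They leave room for gains from further knowledge of a particular simulator, such as a correlated surrogate or a sparsity pattern. The lower bound in Theorem~\ref{th:main} also does not cover runs tailored to the observed data. The upper bounds require a known mean model, a rough model covariance and a differentiable pipeline, so discrete galaxy sampling would have to be smoothed or treated separately.

We have not measured $\nu$ for an $N$-body code, and chaotic motion inside halos may make it large on small scales. Its definition involves only the products $\Gamma v$ that the scheme already computes, so it can be probed with existing differentiable simulations.

\end{document}
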